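\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,setspace,natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\supp}{supp}

\title{The Necessity of Partially Identified Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
This paper asks which criteria a decision maker can use after seeing the data in a partially identified model. We allow any monotone, suitably Lipschitz criterion that depends on the data through the likelihood function and is capable of learning the identified parameter. No prior, updating rule, or attitude toward ambiguity is assumed. With at least three identified sets, we prove a dichotomy. Either the criterion is a posterior expectation, under a single prior on the identified parameter, of a fixed convex functional of the loss on the identified set, or there is a three-action problem in which it selects a rule with higher risk, at every parameter value, than an action that ignores the signal. Among criteria that respect the location and scale of the loss, the first alternative is exactly conditional Gamma-minimax under partially identified ambiguity. If only location is respected, the one remaining way to doubt the prior on the identified parameter is a Kullback--Leibler penalty.
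\end{abstract}

\newpage

\section{Introduction}

When a model is partially identified, the data speak about a reduced-form parameter and are silent about the position of the structural parameter within its identified set. A leading approach to decision making treats the two kinds of uncertainty differently. It puts one prior on the reduced form, updates it by Bayes rule, and averages a worst-case loss over the identified set \citep{GK,CMS}. The idea goes back to \cite{Hurwicz}, and it can look like a compromise chosen for convenience. A decision maker (DM) who distrusts priors might also distrust the reduced-form prior. She might temper the likelihood, discard priors that fit poorly, or give some weight to the best case.

\cite{Lim} gives a normative argument for the compromise. That paper considers a DM who uses conditional $\Gamma$-minimax, updates prior by prior, and holds priors that agree on the predictive distribution of the data. Her posterior sets average back to her prior set, a property called Aumann plausibility, exactly when she has \emph{partially identified ambiguity}: one reduced-form prior, together with a separate set of conditional distributions on each identified set. This result tells a $\Gamma$-minimax user which prior sets to avoid. It leaves open why she should use $\Gamma$-minimax, update in this way, or have a single predictive distribution.

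We derive these features from a requirement on frequentist risk. Our primitive is a \emph{conditional criterion}, which assigns a ranking of actions to each likelihood function. We call it \emph{self-defeating} if, in some problem with three actions and a binary signal, it strictly prescribes a rule whose risk is higher at every parameter value than that of a fixed action. Avoiding this is a very weak form of admissibility. It refers to no prior and to no ex ante preference.

Our main result (Theorem~\ref{thm:main}) describes all conditional criteria that are not self-defeating. They rank loss functions $f$ by
\[
\int_\Phi U_\phi(f)\,\rho(d\phi\mid\text{data}),
\]
where $\rho$ is a single prior on the reduced-form parameter $\phi$, updated by Bayes rule. The functional $U_\phi$ is convex, depends only on the loss over the identified set of $\phi$, and is never revised by the data. Conversely, a DM with such a criterion never wishes to refuse free information.

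Two familiar invariances then determine the functional form (Theorem~\ref{thm:equiv}). If the ranking of actions is unaffected by the origin and unit of the loss, the criterion must be conditional $\Gamma$-minimax under partially identified ambiguity, with prior-by-prior updating. If it is only unaffected by the origin, the DM may doubt her reduced-form posterior, but only through a KL penalty with a fixed coefficient. Tempered posteriors, posterior expected shortfall, global $\epsilon$-contamination, and Hurwicz averaging over identified sets all yield self-defeating criteria. Under mild further conditions, a self-defeating criterion is also beaten, at every parameter value, by the action it would itself have chosen before the signal (Proposition~\ref{prop:own}).

\subsection{Related Literature}

The closest work is \cite{Lim}, whose maintained assumptions on the criterion, the updating rule, and the predictive distribution become conclusions here. In exchange, we restrict behavior across a rich family of experiments, whereas that paper's theorem concerns one experiment. \cite{LimPark} axiomatize ex ante criteria that are dynamically consistent with a given interim procedure. They leave the interim beliefs free, and our results say which of them avoid uniform losses. Decision criteria indexed by likelihood functions are studied by \cite{Cattaneo}.

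It is well known that the theorem of \cite{Good} on the value of information can fail without expected utility \citep{Wakker,Seidenfeld,GH,BS,Li}. It is also known that dynamic consistency imposes Bayesian or rectangular structure \citep{ELB,Ghirardato,ES}. The latter results start from axioms that link rankings before and after an event. We assume no such link, and our signals never rule out a parameter value. Our requirement is nearer to the coherence condition of \cite{FP}, which characterizes Bayesian odds. Ours is weak enough to leave room for ambiguity, and it determines where the ambiguity can be.

For expected utility maximizers, the link between harmless information and underreaction is due to \cite{MS}. \cite{Whitmeyer} shows that, with three or more states, a Blackwell-monotone distortion of posteriors is either trivial or the identity on full-support beliefs. \cite{NY} derive Bayes rule from a sure-thing principle for signals and further axioms. Lemmas~\ref{lem:segment} and~\ref{lem:bayes} are counterparts of these ideas for the derivatives of a nonlinear criterion. Most of our work lies in recovering the criterion from those derivatives. There we adapt the separability arguments of \cite{Leontief} and \cite{Debreu} to Lipschitz functionals on a function space, and we use an idea of \cite{DK} on quasiconvex sums. That separability and translation invariance lead to an exponential form is familiar from \cite{KS} and \cite{Strzalecki}.

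Section~\ref{sec:example} gives an example, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} states the characterizations. Section~\ref{sec:discussion} discusses their implications and limits, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{Motivating Example}\label{sec:example}

We borrow the evidence aggregation setting of \citet[Section~2]{Lim} and add a decision problem. The treatment effect is $\phi\in\{-2,2\}$ in a study population and $\theta=\phi+e$ in the target population, where the bias $e$ lies in $[-1,1]$. A binary signal equals $y_1$ with probability $3/4$ if $\phi=-2$ and with probability $1/4$ if $\phi=2$. The DM entertains all priors under which $\phi$ is uniform and $\E[e]=0$. Thus $\E[e\mid\phi=-2]=-\E[e\mid\phi=2]$, and this common value ranges over $[-1,1]$.

She has three actions. The table gives their losses and their worst-case expected losses under prior-by-prior updating.

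\begin{center}
\begin{tabular}{cccccc}
\toprule
&\multicolumn{2}{c}{Loss}&\multicolumn{3}{c}{Worst-case expected loss}\\
Action&$\phi=-2$&$\phi=2$&No data&After $y_1$&After $y_2$\\
\midrule
$f$&$3e$&$3e$&$\mathbf 0$&$3/2$&$3/2$\\
$g$&$1+2e$&$1+6e$&$3$&$\mathbf 1$&$5$\\
$g'$&$1+6e$&$1+2e$&$3$&$5$&$\mathbf 1$\\
\bottomrule
\end{tabular}
\end{center}

Without data she chooses $f$. With data she chooses $g$ after $y_1$ and $g'$ after $y_2$. At either value of $\phi$, the risk of this rule is
\[
\tfrac34(1+2e)+\tfrac14(1+6e)=1+3e.
\]
Observing the signal therefore raises her risk by one unit at every $\theta$.

If she drops the restriction $\E[e]=0$, her ambiguity is partially identified. The three worst-case losses after $y_1$ become $3$, $4$, and $6$, and she keeps $f$. The same happens after $y_2$. We will see that, once there are three identified sets, every location and scale equivariant criterion that can learn and is not of this second type fails in a similar way.

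\section{Model}\label{sec:model}

\subsection{Preliminaries}

Let $\Theta$ and $\Phi$ be compact metric spaces of structural and reduced-form parameters, and let $\varphi:\Theta\to\Phi$ be a continuous surjection. The identified set of $\phi$ is $IS(\phi):=\varphi^{-1}(\phi)$. \emph{Throughout, $\Phi$ has at least three points.} Point identification is the case $\Theta=\Phi$.

An action is identified with its loss function $f\in X:=C(\Theta)$, and $X$ carries the supremum norm. Functions on $\Phi$ are regarded as functions on $\Theta$ through $\varphi$, and numbers as constant functions. We write $f>g$ if the inequality holds at every $\theta$. Let $C_+$ be the set of nonzero, nonnegative continuous functions on $\Phi$, and let $C_{++}$ be the strictly positive ones. For a measure $\pi$, write $\pi(f):=\int f\,d\pi$. The measure with density $w$ relative to $\pi$ is $w\pi$, and $\pi_w:=w\pi/\pi(w)$ is the Bayesian update of $\pi$ under the likelihood $w$.

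The DM may encounter likelihood functions in a set $\W\subseteq C_{++}$. We assume that $\W$ contains $1$, is closed under sums and positive scalar multiples, and is dense in $C_{++}$. Ordinary sampling generates such a set.

\begin{example}[Random Sampling]
Let $Y_1,Y_2,\dots$ be i.i.d.\ with law $P_\phi$ on a Polish space, where $\phi\mapsto P_\phi$ is injective and weakly continuous. Let $\W$ consist of the functions $\phi\mapsto\E_\phi[t(Y_1,\dots,Y_n)]$, where $n$ is finite and $t>0$ is continuous, bounded, and bounded away from zero. After a common rescaling, any finitely many elements of $\W$ are the probabilities of distinct values of a randomized statistic.

To see density, fix $u\in C_{++}$. By Tietze's theorem, $P_\phi\mapsto u(\phi)$ extends continuously to all laws, with values in $[\min u,\max u]$. Let $t$ be this extension evaluated at the empirical distribution. If $\phi_n\to\phi$, the empirical distribution of $n$ draws from $P_{\phi_n}$ converges to $P_\phi$ in probability. By compactness, $\E_\phi[t]\to u(\phi)$ uniformly.
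\end{example}

\subsection{Conditional Criteria}

After data with likelihood $w$, the DM regards the action $f$ as equivalent to the sure loss $I_w(f)$.

\begin{definition}[Conditional Criterion]
A conditional criterion is a family $I=(I_w)_{w\in\W}$ of maps $X\to\R$ with the following properties.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item If $f\le g$, then $I_w(f)\le I_w(g)$. For constants, $I_w(c)=c$.
\item $I_{cw}=I_w$ for all $c>0$.
\item For every $M$ there is $\kappa\ge1$ such that $t/\kappa\le I_w(f+t)-I_w(f)\le\kappa t$ for all $w\in\W$, $\|f\|\le M$, and $t\in[0,M]$.
\item For every $\phi\in\Phi$ there is a sequence $w_n\in\W$ such that $I_{w_n}(f)-I_{w_n}(g)\to0$ whenever $f=g$ on $IS(\phi)$.
\end{enumerate}
It is location equivariant if $I_w(f+t)=I_w(f)+t$ for all $t\in\R$, and scale equivariant if $I_w(sf)=sI_w(f)$ for all $s>0$.
\end{definition}

Indexing by $w$, together with (A2), is the likelihood principle. Condition (A3) is a regularity assumption, and it holds automatically under location equivariance. With (A1), it makes the maps $I_w$ Lipschitz on bounded sets, uniformly in $w$. Condition (A4) says that some evidence would lead the DM to disregard parameter values outside a given identified set. We assume neither convexity in $f$ nor continuity in $w$.

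An \emph{experiment} is a finite list $(v_1,\dots,v_n)$ in $\W$. The DM already holds evidence with likelihood $w=\sum_yv_y$ and then observes a signal that equals $y$ with probability $v_y/w$. A \emph{menu} is a finite set $F\subset X$. A rule $\delta=(g_1,\dots,g_n)\in F^n$ has the risk function
\[
R_\delta:=\sum_y\frac{v_y}{w}\,g_y\in X.
\]
The rule is \emph{conditionally optimal} if each $g_y$ minimizes $I_{v_y}$ on $F$. It is \emph{strictly prescribed} if each $g_y$ is the unique minimizer.

\begin{definition}[Self-Defeating Criterion]
The criterion $I$ is self-defeating if, for some binary experiment and some menu $F$ with at most three actions, a strictly prescribed rule $\delta$ satisfies $R_\delta>f$ for some $f\in F$.
\end{definition}

In that case, replacing the DM's two choices by $f$ lowers her risk at every $\theta$. This is true whether or not risk is computed conditionally on the earlier evidence. At the other extreme is the following property.

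\begin{definition}[Good's Principle]
The criterion $I$ satisfies Good's principle if $I_w(R_\delta)\le\min_{f\in F}I_w(f)$ for every experiment, every menu $F$, and every conditionally optimal rule $\delta$.
\end{definition}

\subsection{Partial Identification}

Following \cite{Lim}, a prior set is \emph{partially identified} with reduced-form prior $\rho$ if it has the form
\begin{equation}\label{eq:PI}
\Pi_0=\left\{\int_\Phi q_\phi\,\rho(d\phi):\ \phi\mapsto q_\phi\in\Pi_\phi\text{ is measurable}\right\},
\end{equation}
where $\phi\mapsto\Pi_\phi\subseteq\Delta(IS(\phi))$ is a measurable correspondence with nonempty, compact, convex values. The next definition expresses the same idea without reference to multiple priors.

\begin{definition}[Partially Identified Criterion]\label{def:PI}
The criterion $I$ is partially identified if there are a full-support $\rho\in\Delta(\Phi)$ and convex functionals $U_\phi:X\to\R$, with $U_\phi(0)=0$ and $\phi\mapsto U_\phi(f)$ integrable for each $f$, such that
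\begin{enumerate}
\item $U_\phi(f)\le U_\phi(g)$ whenever $f\le g$ on $IS(\phi)$;
\item for all $w\in\W$ and $f,g\in X$,
\[
I_w(f)\le I_w(g)\iff\int_\Phi U_\phi(f)\,\rho_w(d\phi)\le\int_\Phi U_\phi(g)\,\rho_w(d\phi).
\]
\end{enumerate}
\end{definition}

\section{Theoretical Results}\label{sec:results}

\subsection{Local Beliefs and Bayes Rule}

Our DM need not have beliefs, but her response to small changes in the loss reveals something like them. Each $I_w$ is G\^ateaux differentiable at almost every $f\in X$, in the sense of Appendix~\ref{app:null}. By (A1) and (A3), the derivative $\nabla I_w(f)$ is a nonzero positive measure on $\Theta$. We normalize it to a probability measure $p_w^f$ and call it the \emph{local belief} at $f$.

The first lemma says that, between any two likelihoods, local beliefs move in the direction of Bayes rule and no further.

\begin{lemma}\label{lem:segment}
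Suppose $I$ is not self-defeating. If $I_v$ and $I_{v'}$ are differentiable at $f$, then $p_{v'}^f=(\alpha+\beta v'/v)\,p_v^f$ for some constants $\alpha,\beta\ge0$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:segment}.\end{proof}

The lemma applies from $v$ to $v'$ and also from $v'$ to $v$. When $v'/v$ takes three values, the two restrictions permit only full updating or none. The ability to learn excludes the latter.

\begin{lemma}\label{lem:bayes}
Suppose $I$ is not self-defeating, and let $\pi^f:=p_1^f$. For almost every $f$, the $\Phi$-marginal of $\pi^f$ has full support. For each $w\in\W$, we have $p_w^f=(\pi^f)_w$ for almost every $f$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:bayes}.\end{proof}

\subsection{Main Equivalence Characterization}

Lemma~\ref{lem:bayes} still allows a different prior $\pi^f$ for each action. However, every Bayesian update of $f\mapsto\pi^f$ must be proportional to the derivative of some functional. This integrability restriction determines the structure of the criterion.

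\begin{theorem}\label{thm:main}
For a conditional criterion $I$, the following are equivalent:
\begin{enumerate}
\item $I$ is not self-defeating.
\item $I$ satisfies Good's principle.
\item $I$ is partially identified.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:main}.\end{proof}

The main step finds one positive factor $Z(f)$ such that $Z(f)\,w\pi^f$ is the derivative of a functional $\Psi_w$ for every $w$ at once. Then $\Psi_w(f)$ is linear in $w$, so it is an integral over $\Phi$. A second use of the first condition shows that $\Psi_w$ is convex in $f$. Aversion to ambiguity is thus part of the conclusion.

\subsection{Foundations for Conditional $\Gamma$-Minimax}

In statistical decision theory, the origin and unit of the loss are usually regarded as arbitrary. Imposing this gives explicit formulas.

\begin{theorem}\label{thm:equiv}
Let $I=(I_w)_{w\in\W}$ be a family of maps $X\to\R$.
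\begin{enumerate}[label=\textup{(\alph*)}]
\item $I$ is a location equivariant conditional criterion that is not self-defeating if and only if
\begin{equation}\label{eq:entropic}
I_w(f)=\frac1\lambda\log\int_\Phi e^{\lambda V_\phi(f)}\rho_w(d\phi),
\qquad
V_\phi(f)=\max_{q\in\Delta(IS(\phi))}\{q(f)-c_\phi(q)\},
\end{equation}
for some $\lambda\in[0,\infty)$, some full-support $\rho\in\Delta(\Phi)$, and lower semicontinuous convex penalties $c_\phi$ with minimum zero such that $V_\phi(f)$ is measurable in $\phi$. At $\lambda=0$, the formula means $\int V_\phi(f)\,\rho_w(d\phi)$. The pair $(\lambda,\rho)$ is unique.
\item $I$ is a location and scale equivariant conditional criterion that is not self-defeating if and only if
\[
I_w(f)=\max_{\pi\in\Pi_0}\pi_w(f)
\]
for a partially identified prior set $\Pi_0$ whose reduced-form prior has full support.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:equiv}.\end{proof}

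Part (b) strengthens the recommendation of \cite{Lim}. A DM who follows the likelihood principle, can learn, and is indifferent to the origin and unit of the loss has no alternative to conditional $\Gamma$-minimax under partially identified ambiguity, unless she accepts being self-defeating.

\section{Discussion}\label{sec:discussion}

\subsection{Implications for Robust Bayesian Analysis}

By Theorem~\ref{thm:equiv}(b), a location and scale equivariant criterion is self-defeating unless it is convex and, for one prior $\rho$, equals $\rho_w(u)$ on all $u\in C(\Phi)$. This is easy to check. In the examples below, benchmark priors have full support, and (A4) holds along likelihoods that concentrate at a point.

\paragraph{Other Prior Sets and Updating Rules}
Suppose the DM minimizes worst-case loss over a closed convex set of beliefs that depends on the likelihood in any way consistent with (A2) and (A4). She is self-defeating unless her initial set is partially identified and every later set is its prior-by-prior update. In particular, prior-by-prior updating of $(1-\epsilon)\{\pi\}+\epsilon\Delta(\Theta)$, with $0<\epsilon<1$, is self-defeating. No other updating rule satisfying (A2) and (A4) repairs it.

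\paragraph{Modified Posteriors}
Expected loss under the tempered posterior $\pi_{w^\gamma}$ is self-defeating for every $\gamma>0$ other than one, because it does not follow Bayes rule on $\Phi$. Posterior expected shortfall at any level in $(0,1)$ is self-defeating because it is not linear on $C(\Phi)$.

\paragraph{Optimism}
Let $\Theta$ be finite, with some identified set having at least three points. For $\alpha\in[0,1)$, the posterior mean of $\alpha\max_{IS(\phi)}f+(1-\alpha)\min_{IS(\phi)}f$ is not convex in $f$. It is therefore self-defeating, although it uses a single reduced-form prior.

\paragraph{KL Penalties}
For $\lambda>0$, the criterion \eqref{eq:entropic} equals
\[
\max_{\sigma\in\Delta(\Phi)}\left\{\int_\Phi V_\phi(f)\,\sigma(d\phi)-\frac1\lambda D_{KL}(\sigma\,\|\,\rho_w)\right\}.
\]
Within identified sets, any variational preference of \cite{MMR} is allowed. Across them, only the multiplier form of \cite{HS} is allowed. Its coefficient cannot depend on the data or the sample size. Without location equivariance, Theorem~\ref{thm:main} also admits smooth criteria like those of \cite{DP}. For example, take $U_\phi(f)=\psi(q_\phi(f))-\psi(0)$, where $q_\phi\in\Delta(IS(\phi))$ and $\psi$ is convex with a continuous positive derivative.

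\subsection{Value of Information}

In Section~\ref{sec:example}, the dominating action was the DM's own choice before the signal. Our definition of a self-defeating criterion does not require this. When $\Phi$ is infinite and the criterion is continuous in the likelihood, it can always be arranged.

\begin{proposition}\label{prop:own}
Suppose $\Phi$ is infinite and $w\mapsto I_w(f)$ is continuous for each $f$. If the conditional criterion $I$ is not partially identified, then there are a three-outcome experiment and a three-action menu such that the DM strictly prefers an action $f$ before the signal, while her strictly prescribed rule satisfies $R_\delta>f$.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:own}.\end{proof}

Under these conditions, either additional data are always welcome, or there is an occasion on which they raise the DM's risk whatever the truth may be.

\subsection{Admissibility}

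One could ask that the prescribed rule be undominated by all rules, including those that use the signal. As the complete class theorem and \cite{FP} suggest, this removes ambiguity altogether.

\begin{proposition}\label{prop:bayes}
Let $I$ be a conditional criterion. Suppose that, in binary experiments with at most four actions, no strictly prescribed rule $\delta$ satisfies $R_\delta>R_{\delta'}$ for another rule $\delta'$. Then there is $\pi\in\Delta(\Theta)$ such that $I_w(f)=\pi_w(f)$ for all $w$ and $f$.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:adm}.\end{proof}

Every non-Bayesian conditional criterion thus sometimes selects an inadmissible rule. The partially identified criteria are those whose rules can never be uniformly improved by ignoring the signal.

\begin{remark}[Scope]
Theorem~\ref{thm:main} fails without (A4), since the criterion $I_w(f)=\max_\Theta f$ is neither self-defeating nor partially identified. It also fails when $\Theta=\Phi$ has two points. There, a tempered posterior with $\gamma\in(0,1)$ always lies between the current belief and its Bayesian update, and such underreaction satisfies Good's principle \citep{MS}. The theorem does not cover rankings that depend on the menu, such as minimax regret, or on unobserved outcomes of the experiment. Finally, it gives no lower bound on the size of the uniform loss.
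\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have characterized the conditional criteria that never lose uniformly to an action that ignores the signal. They combine a single reduced-form prior, Bayes rule, and an unrevised convex evaluation of each identified set. Under location and scale equivariance, they are exactly the conditional $\Gamma$-minimax criteria with partially identified ambiguity. The different treatment of identified and unidentified parameters in robust Bayesian analysis can therefore be derived from a requirement on frequentist risk.

\appendix
\numberwithin{lemma}{section}

\section{Negligible Sets}\label{app:null}

A Borel set $N\subseteq X$ is \emph{negligible} (Haar null) if some Borel probability measure $m$ on $X$ satisfies $m(N+f)=0$ for all $f$. ``Almost every $f$'' means every $f$ outside such a set. For finite $\Theta$, negligible means Lebesgue null. We use two standard facts about separable Banach spaces \citep[see][and \citealp{BL}, Chapter~6]{Christensen}.
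\begin{enumerate}[label=(N\arabic*)]
\item Countable unions of negligible sets are negligible, and negligible sets have dense complements.
\item A locally Lipschitz map $H:X\to\R$ has a G\^ateaux derivative $\nabla H(f)\in X^*$ for almost every $f$. The set of such $f$ is Borel, and $f\mapsto\nabla H(f)(u)$ is Borel for each $u$.
\end{enumerate}
We also need two consequences.
\begin{enumerate}[label=(N\arabic*),start=3]
\item Fix $u_1,\dots,u_k\in X$. A Borel set $N$ is negligible if and only if, for almost every $f$, the section $\{t\in\R^k:f+\sum_it_iu_i\in N\}$ is Lebesgue null.
\item If $H$ is locally Lipschitz and $\nabla H(f)(u)\ge0$ for almost every $f$, then $H(f+u)\ge H(f)$ for all $f$. The same holds with equalities.
\end{enumerate}
For (N3), let $N^*$ be the Borel set of $f$ whose section is not null. By Fubini's theorem, a measure that shows $N$ to be negligible does the same for $N^*$. Conversely, every section of $N\setminus N^*$ is null. So $N\setminus N^*$ is negligible, with $m$ the image of the uniform distribution on $[0,1]^k$. For (N4), use (N3) to integrate the derivative along almost every line in the direction $u$, and then use density and continuity.

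\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:segment}}\label{pf:segment}

Write $p=p_v^f$, $p'=p_{v'}^f$, and $r=v'/v$. If the claim fails, $p'$ is not on the segment joining $p$ and $p_r$. By separation and subtraction of a constant, there is $u\in X$ with
\[
p'(u)<0,\qquad p(u)>0,\qquad \eta:=p(ru)/2>0.
\]
Let $u_\epsilon:=\epsilon(\eta-ru)$, so that $p(u_\epsilon)=-\epsilon\eta$. For a small fixed $\epsilon>0$,
\begin{equation}\label{eq:strict}
p(u_\epsilon)<\min\{0,p(u)\},\qquad p'(u)<\min\{0,p'(u_\epsilon)\}.
\end{equation}
Consider the experiment $(v,\epsilon v')$ and the menu $\{f,g,g'\}$, where $g=f+su_\epsilon$ and $g'=f+su$. By \eqref{eq:strict} and (A2), the rule $(g,g')$ is strictly prescribed for small $s>0$. But
\[
v(g-f)+\epsilon v'(g'-f)=s\epsilon\eta v>0,
\]
so $I$ is self-defeating. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:bayes}}\label{pf:bayes}

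Fix $w\in\W$ and a countable dense set $\Phi_0\subseteq\Phi$. Let $\W_0$ be a countable dense subset of $\W$ containing $1$, $w$, and a sequence as in (A4) for each point of $\Phi_0$.

Take $\phi_0\in\Phi_0$, its sequence $w_n$, and the distance function $u=d(\cdot,\phi_0)$, which vanishes on $IS(\phi_0)$. By (N2), (N3), and (A4), for almost every $f$ and all $T>0$,
\[
\int_{-T}^T\nabla I_{w_n}(f+tu)(u)\,dt=I_{w_n}(f+Tu)-I_{w_n}(f-Tu)\to0.
\]
By (A3), the integrand is at least $p_{w_n}^{f+tu}(u)/\kappa\ge0$, with $\kappa$ independent of $n$ and $t$. Fatou's lemma and (N3) now show that, for almost every $f$, all $I_v$ with $v\in\W_0$ are differentiable at $f$ and
\begin{equation}\label{eq:learn}
\inf_{v\in\W_0}p_v^f\big(d(\cdot,\phi_0)\big)=0\qquad\text{for all }\phi_0\in\Phi_0.
\end{equation}
Fix such an $f$ and drop it from the notation. By Lemma~\ref{lem:segment}, the measures $p_v$, $v\in\W_0$, are mutually absolutely continuous. By \eqref{eq:learn}, the common support of their $\Phi$-marginals contains $\Phi_0$, so it is $\Phi$. Applying \eqref{eq:learn} at two points also shows that $p_a\ne p_b$ for some $a,b\in\W_0$.

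Call a pair $v,v'\in\W_0$ \emph{rich} if $r=v'/v$ takes at least three values. Lemma~\ref{lem:segment} gives $p_{v'}=(\alpha+\beta r)p_v$ and $p_v=(\alpha'+\beta'/r)p_{v'}$. By full support and continuity, $(\alpha+\beta r)(\alpha'+\beta'/r)=1$ on $\Phi$. For a rich pair, this forces $\alpha\beta'=\beta\alpha'=0$. Since $(\alpha',\beta')\ne(0,0)$, either $\beta=0$ or $\alpha=0$. Writing $q_v:=(p_v)_{1/v}$, every rich pair therefore has one of two types:
\[
p_v=p_{v'}\qquad\text{or}\qquad q_v=q_{v'}.
\]
It cannot have both, since $r$ is not constant. If all three pairs in a triple are rich, two of them share a type, and by transitivity so does the third.

For fixed $v$, the functions $z$ such that $z/v$ takes distinct values at three given points form an open dense subset of $C_{++}$. We can thus choose a rich pair $z,z'\in\W_0$ that are both rich with each of $a,b,1,w$. All these pairs have the type of $(z,z')$. The first type would give $p_a=p_z=p_b$. Hence $q_w=q_z=q_1=p_1$, which means $p_w=(p_1)_w$. \hfill$\blacksquare$

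\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

($3\Rightarrow2$) Let $\delta=(g_y)$ be conditionally optimal and let $f\in F$. The weights $v_y/w$ are constant on each identified set. The two properties of $U_\phi$, convexity and dependence on $IS(\phi)$ alone, give the first inequality below, and conditional optimality gives the second:
\[
\int wU_\phi(R_\delta)\,d\rho\le\sum_y\int v_yU_\phi(g_y)\,d\rho\le\sum_y\int v_yU_\phi(f)\,d\rho=\int wU_\phi(f)\,d\rho.
\]
Thus $I_w(R_\delta)\le I_w(f)$.

($2\Rightarrow1$) If $R_\delta>f$, then $R_\delta\ge f+c$ for some $c>0$ by compactness. Hence $I_w(R_\delta)>I_w(f)$ by (A1) and (A3).

($1\Rightarrow3$) We first extend the criterion to likelihoods that may vanish. This is only a device of the proof.

\begin{lemma}\label{lem:extend}
For every $w\in C_+$ there is a pointwise limit $J_w$ of members of $I$, equal to $I_w$ if $w\in\W$, such that for almost every $f$,
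\begin{equation}\label{eq:grad}
\nabla J_w(f)=k_w(f)\,w\pi^f\qquad\text{with }k_w(f)>0.
\end{equation}
The family $(J_w)$ satisfies \textup{(A1)} and \textup{(A3)}, and $J_w(f)=J_w(g)$ whenever $wf=wg$.
\end{lemma}
\begin{proof}
Take $w_n\in\W$ converging uniformly to $w$, with $w_n=w$ if $w\in\W$. The maps $I_{w_n}$ vanish at $0$ and are uniformly Lipschitz on bounded sets. As $X$ is separable, a subsequence converges pointwise to some $J_w$, which inherits (A1) and (A3) with the same constants.

Fix $u\in X$. Write $f=f_0+s+tu$ and $H_n(s,t)=I_{w_n}(f)$. By Lemma~\ref{lem:bayes} and (N3), for almost every $f_0$,
\[
\partial_tH_n=(\pi^f)_{w_n}(u)\,\partial_sH_n\qquad\text{for a.e. }(s,t).
\]
The coefficient is bounded by $\|u\|$ and converges a.e.\ to $(\pi^f)_w(u)$, because $\pi^f(w)>0$. The partial derivatives converge weak$^*$ in $L^\infty$ on bounded sets to those of $\lim H_n$. The identity therefore passes to the limit. By (N3),
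\[
\nabla J_w(f)(u)=(\pi^f)_w(u)\,\nabla J_w(f)(1)
\]
for almost every $f$. Letting $u$ range over a countable dense set gives \eqref{eq:grad}, with $k_w>0$ by (A3). The last claim follows from (N4).
\end{proof}

Call $w_1,\dots,w_k\in C_+$ \emph{separated} if their closed supports are pairwise disjoint. For such a list, write $J_i=J_{w_i}$ and $J=(J_1,\dots,J_k)$. Choose continuous $u_i:\Phi\to[0,1]$ with $\sum_iu_i=1$ and $u_i=1$ on $\supp w_i$. The case $k=1$ is allowed.

\begin{lemma}\label{lem:depend}
Let $w_1,\dots,w_k$ be separated.
\begin{enumerate}[label=\textup{(\alph*)}]
\item A Borel set $E\subseteq\R^k$ is null if and only if $J^{-1}(E)$ is negligible.
\item If $H$ is locally Lipschitz and $\nabla H\in\operatorname{span}\{\nabla J_1,\dots,\nabla J_k\}$ almost everywhere, then $H=G\circ J$, where $G(x):=H(\sum_ix_iu_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:extend}, $J_i(f+\sum_jt_ju_j)=J_i(f+t_i)$. By (A1) and (A3), $t\mapsto J_i(f+t)$ is a locally bi-Lipschitz bijection of $\R$. Such maps preserve null sets in both directions, as do their products, so (a) follows from (N3).

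For (b), fix $g\in X$. For $f_0\in X$, define
\[
\widehat H(s,t):=H\Big(f_0+sg+\sum_it_iu_i\Big),\qquad
\widehat J_i(s,t):=J_i(f_0+sg+t_i).
\]
The map $T(s,t):=(s,\widehat J(s,t))$ is a locally bi-Lipschitz bijection of $\R^{1+k}$, so $K:=\widehat H\circ T^{-1}$ is locally Lipschitz. By Rademacher's theorem and the chain rule,
\[
d\widehat H=(\partial_sK\circ T)\,ds+\sum_i(\partial_iK\circ T)\,d\widehat J_i\qquad\text{a.e.}
\]
The forms $ds,d\widehat J_1,\dots,d\widehat J_k$ are linearly independent. For almost every $f_0$, the hypothesis and (N3) place $d\widehat H$ in the span of the last $k$ of them a.e. Hence $\partial_sK=0$ a.e., and $K(1,x)=K(0,x)$ for all $x$. Both sides are continuous in $f_0$, so the equality holds at $f_0=0$. At $x=J(g)$, it reads $H(g)=G(J(g))$.
\end{proof}

By part (a), the chain rule applies almost everywhere to $G\circ J$ for any locally Lipschitz $G$.

Since $\Phi$ has at least three points, we can fix a separated triple $z_1,z_2,z_3$. Call $w\in C_+$ \emph{small} if it is separated from at least two of them. The open sets $\Phi\setminus\bigcup_{j\ne i}\supp z_j$, $i=1,2,3$, cover $\Phi$. By a partition of unity, every $w\in C_+$ is a sum of at most three small functions.

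\begin{lemma}\label{lem:factor}
There are a positive function $Z$ on $X$ and locally Lipschitz maps $\Psi_w:X\to\R$, $w\in C_+$, such that $\Psi_w(0)=0$ and
\begin{equation}\label{eq:potential}
\nabla\Psi_w(f)=Z(f)\,w\pi^f\qquad\text{for almost every }f.
\end{equation}
The map $w\mapsto\Psi_w$ is additive and positively homogeneous. Moreover, $\Psi_w=B_w\circ J_w$, where $B_w(t):=\Psi_w(t)$ is strictly increasing on $\R$.
\end{lemma}
\begin{proof}
\emph{Step 1: Factorization.} Let $w_1,w_2,w_3$ be separated, and write $k_i=k_{w_i}$. For $a>0$ and $k=k_{aw_1+w_2}$, equation \eqref{eq:grad} gives
\[
\nabla J_{aw_1+w_2}=\frac{ak}{k_1}\nabla J_1+\frac{k}{k_2}\nabla J_2\qquad\text{a.e.}
\]
By Lemma~\ref{lem:depend}, applied to the pair, $J_{aw_1+w_2}=G_a(J_1,J_2)$. The functions $G_a$ satisfy $G_a(t,t)=t$ and are Lipschitz on bounded sets, uniformly in $a$. Since $\nabla J_1$ and $\nabla J_2$ are linearly independent, the two coefficients above are the partial derivatives of $G_a$ at $(J_1,J_2)$. Thus $k_2/k_1=\gamma_{12}(J_1,J_2)$ a.e.\ for a positive Borel function $\gamma_{12}$, namely $\partial_1G_1/\partial_2G_1$, and
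\begin{equation}\label{eq:mrs}
\partial_1G_a=a\,\gamma_{12}\,\partial_2G_a\qquad\text{a.e.\ on }\R^2.
\end{equation}
Define $\gamma_{23}$ and $\gamma_{13}$ in the same way. By Lemma~\ref{lem:depend}(a),
\[
\gamma_{12}(x_1,x_2)\,\gamma_{23}(x_2,x_3)=\gamma_{13}(x_1,x_3)\qquad\text{a.e.\ on }\R^3.
\]
Fixing a typical $x_3$ shows that $\gamma_{12}=b_1(x_1)/b_2(x_2)$ a.e.\ for positive Borel functions $b_1,b_2$. Then $\gamma_{13}(x_1,x_3)/b_1(x_1)=\gamma_{23}(x_2,x_3)/b_2(x_2)$ a.e., so both sides equal a function $1/b_3(x_3)$ a.e. Consequently,
\begin{equation}\label{eq:common}
k_1\,b_1(J_1)=k_2\,b_2(J_2)=k_3\,b_3(J_3)\qquad\text{a.e.\ on }X.
\end{equation}

\emph{Step 2: Each $b_i$ is essentially bounded on bounded intervals.} By symmetry, consider $b_1$. Restrict $a$ to $\{1,\frac12,\frac13,\dots\}$ and write \eqref{eq:mrs} as
\begin{equation}\label{eq:mrs2}
b_2(x_2)\,\partial_1G_a=a\,b_1(x_1)\,\partial_2G_a.
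\end{equation}
If the claim fails, there are $x^n\to x^*$ with $b_1(x^n)\to\infty$ such that \eqref{eq:mrs2} holds a.e.\ on each line $x_1=x^n$, for every $a$. For fixed $a$, the functions $\partial_2G_a(x^n,\cdot)$ then tend to zero a.e.\ and are locally uniformly bounded. Hence $G_a(x^*,\cdot)$ is constant, with value $G_a(x^*,x^*)=x^*$.

Now choose $y\ne x^*$ such that \eqref{eq:mrs2} holds a.e.\ on the line $x_2=y$, for every $a$. As $a\to0$, the functions $\partial_1G_a(\cdot,y)$ tend to zero a.e.\ and are locally uniformly bounded. Therefore $x^*-y=G_a(x^*,y)-G_a(y,y)\to0$, a contradiction.

\emph{Step 3: A common factor.} Let $Z$ be the common value in \eqref{eq:common} for the triple $z_1,z_2,z_3$. Let $w$ be small, say separated from $z_2$ and $z_3$. The triple $w,z_2,z_3$ yields functions $\tilde b_i$ and a common value $\tilde Z$. Then
\[
\tilde Z/Z=(\tilde b_2/b_2)(J_{z_2})=(\tilde b_3/b_3)(J_{z_3})\qquad\text{a.e.}
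\]
By Lemma~\ref{lem:depend}(a), a function of $x_2$ equals a function of $x_3$ a.e.\ on $\R^2$. Both are therefore constant a.e., and after rescaling the $\tilde b_i$ we have $\tilde Z=Z$. Define
\[
\Psi_w(f):=\int_0^{J_w(f)}\tilde b_1(t)\,dt.
\]
This map is locally Lipschitz by Step 2, and it satisfies \eqref{eq:potential} by the chain rule. For general $w$, add the maps associated with a decomposition into small functions.

By (N4), equation \eqref{eq:potential} and $\Psi_w(0)=0$ determine $\Psi_w$. This gives additivity and homogeneity in $w$. Finally, $\nabla\Psi_w=(Z/k_w)\nabla J_w$ a.e. Lemma~\ref{lem:depend} with $k=1$ gives $\Psi_w=B_w\circ J_w$ and $B_w'>0$ a.e.
\end{proof}

If $\|f\|\le m$, the maps $w\mapsto\Psi_w(f)-\Psi_w(-m)$ and $w\mapsto-\Psi_w(-m)$ are nonnegative, additive, and positively homogeneous. By the Riesz representation theorem, there is a finite signed measure $\nu_f$ on $\Phi$ with
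\[
\Psi_w(f)=\nu_f(w)\quad\text{for all }w\in C_+,\qquad\nu_{-m}\le\nu_f\le\nu_m.
\]
In particular, $\Psi_w(f)$ is continuous in $w$.

\begin{lemma}\label{lem:convex}
Each $\Psi_w$ is convex.
\end{lemma}
\begin{proof}
We first prove quasiconvexity. By continuity in $w$, it suffices to take $w\in C_{++}$. Suppose that, for some $g,g'$ and $\alpha\in(0,1)$,
\[
\Psi_w(\alpha g+(1-\alpha)g')>\max\{\Psi_w(g),\Psi_w(g')\}.
\]
After adding a nonnegative constant to $g$ or $g'$, we may assume $\Psi_w(g)=\Psi_w(g')$.

We may also assume $\nu_g\ne\nu_{g'}$. Otherwise, take a continuous $u:\Phi\to[0,1]$ equal to $1$ on $\supp z_1$ and $0$ on $\supp z_2$. Replace $g$ by $g+tu-s$, where $t>0$ is small and $s\in[0,t]$ is chosen to preserve $\Psi_w(g)$. This shifts $g$ by $t-s$ on $\supp z_1$ and by $-s$ on $\supp z_2$, so it changes $\Psi_{z_1}(g)$ or $\Psi_{z_2}(g)$.

Let $f:=\alpha g+(1-\alpha)g'-\eta$, with $\eta>0$ so small that $\Psi_w(f)>\Psi_w(g)$. The measure $D:=\nu_g-\nu_{g'}$ is nonzero and satisfies $D(w)=0$. By density, there are $v,v'\in\W$ arbitrarily close to $\alpha w$ and $(1-\alpha)w$ with $D(v)<0<D(v')$. When they are close enough, the rule $(g,g')$ is strictly prescribed in the menu $\{f,g,g'\}$, and its risk is uniformly within $\eta/2$ of $f+\eta$. Then $I$ is self-defeating, a contradiction.

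Now let $w$ be small, separated from some $z\in\{z_1,z_2,z_3\}$, and let $u_1,u_2$ be associated with the pair $w,z$. Choose $t_0$ with $B_z'(t_0)>0$. For every $a>0$, the function
\[
(f,s)\mapsto\Psi_{w+az}\big(u_1f+u_2(t_0+s/a)\big)-aB_z(t_0)=\Psi_w(f)+a\big[B_z(t_0+s/a)-B_z(t_0)\big]
\]
is quasiconvex on $X\times\R$. So is its limit $\Psi_w(f)+B_z'(t_0)s$ as $a\to\infty$. The zero sublevel set of the limit is the epigraph of $\Psi_w$, up to an invertible linear map. Hence $\Psi_w$ is convex. Additivity extends this to every $w$.
\end{proof}

It remains to construct $U_\phi$. Let $\rho$ be a probability measure that dominates $\nu_m$ and $\nu_{-m}$ for all integers $m$, and hence every $\nu_f$. It has full support because $\nu_1(w)=B_w(1)>0$ for all $w\in C_+$. Let $X_0$ be a countable dense $\mathbb Q$-linear subspace of $X$ containing $1$. For $f\in X_0$, let $U_\phi(f)$ be a Borel version of $d\nu_f/d\rho$.

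Suppose $O\subseteq\Phi$ is open and $f\le g$ on $\varphi^{-1}(O)$. For $w$ vanishing outside $O$, we have $\Psi_w(f)=\Psi_w(\min\{f,g\})\le\Psi_w(g)$. Thus $\nu_f\le\nu_g$ on $O$. Fix a countable base of $\Phi$ that includes $\Phi$. Outside one $\rho$-null set, the following therefore hold for all $f,g\in X_0$:
\begin{enumerate}[label=(\roman*)]
\item $U_\phi(f)\le U_\phi(g)$ if $f\le g$ on $\varphi^{-1}(O)$ for some basic open set $O\ni\phi$;
\item $U_\phi(0)=0$, and $U_\phi$ satisfies the convexity inequality for rational weights, by Lemma~\ref{lem:convex}.
\end{enumerate}
Let $\|f\|,\|g\|\le m$ with $m$ an integer, and let $\epsilon\in(\|f-g\|,1]$ be rational. Writing $g=(1-\epsilon)f+\epsilon(f+(g-f)/\epsilon)$ gives
\[
U_\phi(g)-U_\phi(f)\le\epsilon\,[U_\phi(m+1)-U_\phi(-m)].
\]
So $U_\phi$ extends to a continuous convex functional on $X$.

If $f,g\in X_0$ and $f<g$ on $IS(\phi)$, compactness gives a basic open set $O\ni\phi$ with $f<g$ on $\varphi^{-1}(O)$. By (i) and approximation, $U_\phi(f)\le U_\phi(g)$ for all $f,g\in X$ with $f\le g$ on $IS(\phi)$. On the null set, put $U_\phi(f):=\max_{IS(\phi)}f$. Dominated convergence now yields
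\begin{equation}\label{eq:integral}
\Psi_w(f)=\int_\Phi w(\phi)\,U_\phi(f)\,\rho(d\phi)\qquad\text{for all }f\in X,\ w\in C_+.
\end{equation}
Since $\Psi_w=B_w\circ I_w$ for $w\in\W$, with $B_w$ strictly increasing, $I$ is partially identified. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:equiv}}\label{pf:equiv}

Let $e_\lambda(t):=(e^{\lambda t}-1)/\lambda$ and $e_0(t):=t$. Note that $e_\lambda(x+t)=e^{\lambda t}e_\lambda(x)+e_\lambda(t)$.

(a) Suppose \eqref{eq:entropic} holds. Location equivariance and (A1)--(A3) are immediate. For (A4), density of $\W$ and full support give $w_n\in\W$ such that $\rho_{w_n}$ converges weakly to the point mass at a given $\phi_0$. If $f=g$ on $IS(\phi_0)$, then
\[
|V_\phi(f)-V_\phi(g)|\le\max_{IS(\phi)}|f-g|\to0\qquad\text{as }\phi\to\phi_0,
\]
and (A4) follows. The functionals $U_\phi=e_\lambda\circ V_\phi$ satisfy Definition~\ref{def:PI}, so $I$ is not self-defeating by Theorem~\ref{thm:main}.

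For the converse, we use the objects of Appendix~\ref{pf:main}. Each $J_w$ is location equivariant, being a limit of such maps. Each $B_w$ is convex and strictly increasing on $\R$, so its right derivative $\beta_w$ is positive and nondecreasing. For a separated pair $w,z$, the function $G(x):=J_{w+z}(x_1u_1+x_2u_2)$ satisfies
\[
B_{w+z}(G(x))=B_w(x_1)+B_z(x_2),\qquad G(x_1+t,x_2+t)=G(x)+t.
\]
By the first identity, the ratio of the right partial derivatives of $G$ is $\beta_w(x_1)/\beta_z(x_2)$. By the second, this ratio is invariant under common shifts. Hence
\[
\frac{\beta_w(x_1+t)}{\beta_w(x_1)}=\frac{\beta_z(x_2+t)}{\beta_z(x_2)}=:A(t)\qquad\text{for all }x_1,x_2,t.
\]
The function $A$ is positive and nondecreasing, and $A(s+t)=A(s)A(t)$. So $A(t)=e^{\lambda t}$ with $\lambda\ge0$. The same $\lambda$ applies to $z_1,z_2,z_3$, and hence to all small $w$. By additivity, $B_w(t)=B_w(1)e_\lambda(t)/e_\lambda(1)$ for every $w\in C_+$.

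After multiplying all $\Psi_w$ by one positive constant, we thus have $\nu_t=e_\lambda(t)\rho$ for all constants $t$, where $\rho$ is a probability measure. Use this $\rho$ in \eqref{eq:integral}. Then
\[
\int wU_\phi(f)\,d\rho=\rho(w)\,e_\lambda(J_w(f))\qquad\text{for all }w\in C_+.
\]
Location equivariance implies $U_\phi(f+t)=e^{\lambda t}U_\phi(f)+e_\lambda(t)$ outside one null set, first for $f\in X_0$ and rational $t$, and then for all $f,t$ by continuity. In particular, $U_\phi(t)=e_\lambda(t)$.

It follows that $V_\phi:=e_\lambda^{-1}\circ U_\phi$ is well defined, monotone, location equivariant, and zero at zero. It is convex because its epigraph is $\{(f,t):U_\phi(f-t)\le0\}$. By Tietze's theorem, it can be regarded as a functional on $C(IS(\phi))$. Its subgradients there are probability measures, by monotonicity and location equivariance. Taking $c_\phi$ to be its convex conjugate gives \eqref{eq:entropic}. On the null set, take $c_\phi=0$.

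For uniqueness, let $u\in C(\Phi)$. The first two derivatives of $s\mapsto I_1(su)$ at zero are $\rho(u)$ and $\lambda\operatorname{Var}_\rho(u)$.

(b) The update of $\int q_\phi\,d\rho$ under $w$ is $\int q_\phi\,d\rho_w$. By the measurable maximum theorem, every set of the form \eqref{eq:PI} satisfies
\begin{equation}\label{eq:max}
\max_{\pi\in\Pi_0}\pi_w(f)=\int_\Phi\max_{q\in\Pi_\phi}q(f)\,\rho_w(d\phi).
\end{equation}
This is a scale equivariant case of \eqref{eq:entropic}, which proves sufficiency.

Conversely, suppose \eqref{eq:entropic} is scale equivariant, and take a nonconstant $u\in C(\Phi)$. The ratio $I_1(su)/s$ does not depend on $s>0$. It tends to $\rho(u)$ as $s\to0$. If $\lambda>0$, it tends to $\max u>\rho(u)$ as $s\to\infty$. Hence $\lambda=0$.

Now $\int w\,[V_\phi(sf)-sV_\phi(f)]\,d\rho=0$ for all $w\in\W$. By density of $\W$ and separability of $X$, $V_\phi$ is positively homogeneous for almost every $\phi$. It is then the support function of a nonempty compact convex set $\Pi_\phi\subseteq\Delta(IS(\phi))$. On the null set, take $\Pi_\phi=\Delta(IS(\phi))$. The correspondence is measurable, because the values of the support function on $X_0$ continuously embed the compact space of nonempty compact convex subsets of $\Delta(\Theta)$ in $\R^{X_0}$. Equation \eqref{eq:max} completes the proof. \hfill$\blacksquare$

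\subsection{Proof of Proposition~\ref{prop:own}}\label{pf:own}

The proof of ($1\Rightarrow3$) in Theorem~\ref{thm:main} uses its hypothesis only in Lemmas~\ref{lem:segment} and~\ref{lem:convex}. Each time, it excludes a binary experiment and a menu $\{f,g,g'\}$ in which $\delta=(g,g')$ is strictly prescribed and $R_\delta>f$. We show that both constructions can be modified so that, in addition,
\begin{equation}\label{eq:local}
g>f\text{ and }g'>f\text{ on }IS(\phi_0),\text{ for some }\phi_0.
\end{equation}
Since $\Phi$ is infinite, any finite measure on it has points of arbitrarily small mass. So there is a continuous $\chi:\Phi\to[0,1]$ that equals $1$ at some $\phi_0$ and has support of arbitrarily small measure.

In Lemma~\ref{lem:segment}, fix $K>\|u\|+\|u_\epsilon\|$ and add $K\chi$ to both $u$ and $u_\epsilon$. If $(p+p')(\chi)$ is small, \eqref{eq:strict} still holds. In Lemma~\ref{lem:convex}, fix $K>\|g-f\|+\|g'-f\|$ and $m\ge\|g\|+\|g'\|+K$, and add $K\chi$ to $g$ and $g'$. The changes in $\nu_g$ and $\nu_{g'}$ vanish outside $\supp\chi$ and are bounded by $\nu_m-\nu_{-m}$. They can thus be made too small to affect the strict choices. In both cases the risk can only increase, and \eqref{eq:local} holds.

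Consequently, if $I$ is not partially identified, there is such an example satisfying \eqref{eq:local}. Call its experiment $(v,v')$. Choose $c>0$ with $g,g'\ge f+c$ on $IS(\phi_0)$, and let $w_n$ be the sequence in (A4) for $\phi_0$. Since $g=\max\{g,f+c\}$ on $IS(\phi_0)$, conditions (A1), (A3), and (A4) give
\[
\liminf_n\,[I_{w_n}(g)-I_{w_n}(f)]>0,
\]
and likewise for $g'$. So $f$ is the unique optimum at some $z=w_n$. By continuity, it is also the unique optimum at $z+\epsilon(v+v')$ for small $\epsilon>0$. In the experiment $(\epsilon v,\epsilon v',z)$, the DM chooses $f$ before the signal and $(g,g',f)$ after it. The risk of this rule exceeds $f$ everywhere. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:bayes}}\label{pf:adm}

The hypothesis implies that $I$ is not self-defeating, so the results of Appendix~\ref{pf:main} apply. Fix a countable dense set $\W_0\subseteq\W$ containing $1$. Let $S$ be the set of $f$ at which $p_v^f=(\pi^f)_v$ for all $v\in\W_0$. Its complement is negligible. Say that $g,g'\in S$ \emph{conflict} if $I_v(g)<I_v(g')$ and $I_{v'}(g')<I_{v'}(g)$ for some $v,v'\in\W_0$.

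Suppose $g,g'$ conflict and $\pi^g\ne\pi^{g'}$. Choose $u\in X$ and $\eta>0$ with $\pi^g(u)>0>\pi^{g'}(u+\eta)$, and let
\[
h:=g+su/v,\qquad h':=g'-s(u+\eta)/v'.
\]
For small $s>0$, the rule $(g,g')$ is strictly prescribed in the menu $\{g,g',h,h'\}$. But $vh+v'h'=vg+v'g'-s\eta$, contrary to the hypothesis. So conflicting points have the same $\pi^g$.

Any two points of $S$ conflict with a common third point. Indeed, take a point of $S$ that is close to $M$ on $\supp z_1$ and to $-M$ on $\supp z_2$, with $M$ large. Then use continuity of $\Psi_w$ in $w$ to approximate $z_1,z_2$ from $\W_0$. Hence $\pi^f$ equals a fixed $\pi$ on $S$. Lemma~\ref{lem:depend}(b), with $k=1$ and $H(f)=\pi_w(f)$, gives $\pi_w(f)=G(I_w(f))$ with $G(t)=t$. \hfill$\blacksquare$

\end{document}
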